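# The Variance Cost of a Basis Function in Multivariate Local Fitting

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask how strongly the asymptotic variance of a $d$-variate local least squares fit can depend on the $q$ basis functions used besides the constant. The results concern interior points, bandwidth matrices of fixed shape, and regular points of a smooth basis. For an analytic basis almost every point is regular. For the spherical beta kernels with integer exponent and for the Gaussian kernel, no basis has a smaller variance than the linear one. The variance is the same exactly when all basis functions satisfy a common Laplace equation with drift. For the uniform kernel on a ball, the variance is at most $1+\kappa_d q$ times that of the local linear fit, where $\kappa_d=d!/\{2\Gamma(1+d/2)^2\}$, and this constant cannot be lowered. In the plane the bound equals $q+1$, and it can be attained if and only if $q+1$ is a square. For the Gaussian kernel the largest possible factor has order $q^{d/(d+1)}$, whereas the full polynomial basis gives $q^{1/2}$.

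**Key Words:** Asymptotic variance, Christoffel function, equivalent kernel, local polynomial fitting, spherical harmonics.

## 1 Introduction

For local polynomials the price of a larger model is well understood. The step from a constant to a line leaves the asymptotic variance at interior points unchanged (Fan, 1992), while the step to a quadratic raises it (Ruppert & Wand, 1994). Fan & Gijbels (1996) discuss higher degrees, and Masry (1996) gives the variance for any degree and dimension. In locally parametric density estimation on the line, Hjort & Jones (1996) found the same pattern, with the number of parameters taking the role of the degree.

Einbeck (2003) replaced the polynomials by arbitrary functions $\phi_1,\dots,\phi_q$ of $d$ variables. His Theorem 1 states that the asymptotic variance at interior points is then the same for every basis with nonvanishing gradients. This is attractive, since prior guesses about the regression function could be put into the basis for free. However, the proof inverts a matrix which is nonsingular only if the gradients are linearly independent, and this requires $q\le d$. The local quadratic fit shows that some restriction is needed.

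This raises a question which does not occur for polynomials: *what does a basis function cost?* We determine the bases which cost nothing, and the largest cost that any basis of given size can have. For $d\ge2$ the number of functions does not determine the variance. There are arbitrarily large bases which are free, and there are bases which cost almost $2^{d-1}$ times as much as a polynomial basis of the same size. To our knowledge, neither a description of the free bases nor a sharp bound over all bases has been given before.

Three tools come from approximation theory. The limit of a function space under localization is the least space of de Boor & Ron (1990). Its invariance under differentiation at generic points is also known, see Izumi (2015). The relation between orthogonal polynomials on the ball and polynomials on the sphere goes back to Logan & Shepp (1975) and Petrushev (1998). We include short proofs of the versions we need. The main new step is an inequality which bounds the dimension of a least space from below by the angles it forms with the radial polynomials.

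Section 2 gives the asymptotic variance for any number of basis functions. Section 3 describes the free bases, and Section 4 contains the upper bounds. Examples follow in Section 5 and a discussion in Section 6. Conditions and proofs are collected in the appendix.

## 2 Local fitting with any number of basis functions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with design density $f$, regression function $m$ and conditional variance $\sigma^2$. Write $\mathbb X=(X_1,\dots,X_n)$ and
$$\mathcal F=\operatorname{span}\{1,\phi_1,\dots,\phi_q\}.$$
For a kernel $K$ and a bandwidth matrix $H=h^2H_0$, the estimator is $\hat m(x)=\hat\psi(x)$, where $\hat\psi$ minimizes
$$\sum_{i=1}^n\{Y_i-\psi(X_i)\}^2\,K\big(H^{-1/2}(X_i-x)\big)$$
over $\psi\in\mathcal F$.

Let $\mathcal F_r(x)$ consist of those $\psi\in\mathcal F$ whose derivatives of all orders less than $r$ vanish at $x$, with $\mathcal F_0(x)=\mathcal F$. We say that $x$ is of *finite type* if $\mathcal F_r(x)=\{0\}$ for some $r$. We call $x$ *regular* if, in addition, each $\dim\mathcal F_r(\cdot)$ is constant near $x$.

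For a real analytic basis on a connected open set, every point is of finite type and almost every point is regular. Indeed, $\mathcal F_r(x)$ is the kernel of a matrix depending analytically on $x$, and such a matrix attains its maximal rank outside a closed null set.

Denote by $\mathcal P_r$ the homogeneous polynomials of degree $r$. Let $V_r\subset\mathcal P_r$ be the space of Taylor terms of degree $r$ of the functions $u\mapsto\psi(x+H_0^{1/2}u)$, $\psi\in\mathcal F_r(x)$. The *least space* at $x$ is
$$V=V_0\oplus V_1\oplus V_2\oplus\cdots.$$
Since $V_r\cong\mathcal F_r(x)/\mathcal F_{r+1}(x)$, it has dimension $q+1$ at a point of finite type. Let $p$ be the unique element of $V$ with
$$\int p(u)g(u)K(u)\,du=g(0)\qquad\text{for all }g\in V,\tag{1}$$
and put
$$\nu(x)=\int p^2K^2,\qquad \nu_0=\int K^2 .$$
The following preparatory result identifies $pK$ as the equivalent kernel.

**Theorem 1.**
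*Assume (A1) to (A4), and let $x$ be of finite type. Then*
$$\operatorname{Var}(\hat m(x)|\mathbb X)=\frac{\sigma^2(x)}{nf(x)}|H|^{-1/2}\,\nu(x)\,(1+o_P(1)).\tag{2}$$
*If $(m-\psi)(x+H_0^{1/2}u)=R(u)+o(|u|^r)$ for some $\psi\in\mathcal F$, $r\ge1$ and $R\in\mathcal P_r$, then*
$$\operatorname{Bias}(\hat m(x)|\mathbb X)=h^r\int pRK+o_P(h^r).\tag{3}$$
*If $x$ is regular, then $V$ is closed under partial differentiation.*

For a symmetric kernel the local linear fit has $p=1$. Thus $\nu(x)/\nu_0$ is the factor by which a basis multiplies the local linear variance.

## 3 Bases which cost nothing

We call $K$ *classical* if it is the standard normal density, or if it is proportional to $(1-|u|^2)^a1_{\{|u|\le1\}}$ for an integer $a\ge0$. The second family contains the spherical uniform, Epanechnikov, biweight and triweight kernels. Write $\mu_2=\int u_1^2K$, and let $\nabla^2$ denote the Hessian.

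**Theorem 2.**
*Let $K$ be classical and $x$ regular. Then $\nu(x)\ge\nu_0$. Equality holds if and only if there is a vector $b\in\mathbb R^d$ with*
$$\operatorname{tr}\big(H_0\nabla^2\phi_j(x)\big)=b^T\nabla\phi_j(x),\qquad j=1,\dots,q.\tag{4}$$
*If (4) holds, the gradients $\nabla\phi_j(x)$ span $\mathbb R^d$, and $m$ is twice continuously differentiable near $x$, then under (A1) to (A4)*
$$\operatorname{Bias}(\hat m(x)|\mathbb X)=\tfrac12\mu_2h^2\big\{\operatorname{tr}(H_0\nabla^2m(x))-b^T\nabla m(x)\big\}+o_P(h^2).\tag{5}$$

However large $q$ is, only two derivatives have to be checked. If the gradients are linearly independent, (4) is always solvable, in agreement with Einbeck (2003). On an open set of regular points, (4) says that the whole basis solves one elliptic equation with a drift $b(x)$. For $d\ge2$ and $H_0=I$, any number of harmonic functions is therefore free.

Formula (5) shows what such a basis can achieve. It changes the local linear bias only by a multiple of $\nabla m$, so it gains nothing to this order at a peak of $m$. For one basis function per coordinate, $b_j=(H_0)_{jj}\phi_j''/\phi_j'$, and (5) becomes the bias formula in Theorem 3 of Einbeck (2003).

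One may also try to satisfy (4) by the choice of $H_0$. Let $\mathcal A$ be the linear space of the Hessians $\nabla^2\psi(x)$ with $\psi\in\mathcal F$ and $\nabla\psi(x)=0$. Condition (4) means that $H_0$ is orthogonal to $\mathcal A$. By the separation theorem, a positive definite $H_0$ with this property exists if and only if $\mathcal A$ contains no nonzero semidefinite matrix. Thus a basis can be made free at a regular point exactly when every nonzero matrix in $\mathcal A$ describes a saddle.

## 4 The largest possible cost

We first take the uniform kernel on the unit ball $B$, and write $\Lambda(x)=\nu(x)/\nu_0$ for this kernel. It has a special meaning. For constant $\sigma^2$, the Gauss–Markov theorem shows that it gives the smallest variance among all linear estimators which use only the data in the window and are unbiased on $\mathcal F$. Hence $\Lambda$ measures the unavoidable cost of reproducing the basis. By (1),
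$$\Lambda(x)=\max_{0\ne g\in V}\ \frac{g(0)^2}{|B|^{-1}\int_Bg^2},\tag{6}$$
which is the reciprocal of a Christoffel function.

Let $p^{(k)}$ be the polynomial (1) for the local polynomial fit of degree $2k$. Let $\mathcal S_k$ be the span of all products of at most $k$ factors taken from $z_1,\dots,z_d,|z|^2$. Put
$$\Lambda_k=\prod_{i=1}^k\Big(1+\frac d{2i}\Big)^2,\qquad M_k=\binom{d+k}{d}+\binom{d+k-1}{d}.$$
We will see that $\Lambda_k$ is the variance factor belonging to $p^{(k)}$, and that $M_k=\dim\mathcal S_k$. The space $\mathcal S_k$ is invariant under translations and dilations. So for $\mathcal F=\mathcal S_k$ and $H_0=I$, every point is regular and $V=\mathcal S_k$.

The next theorem says that, as regards its variance, every basis behaves like a polynomial of random degree, and that the size of the basis restricts the distribution of this degree.

**Theorem 3.**
*Let $K$ be uniform on $B$ and $x$ regular. There are weights $\pi_k\ge0$ with sum one, only finitely many of them nonzero, such that the average of $p$ over the orthogonal group equals $\sum_k\pi_kp^{(k)}$, and*
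$$\Lambda(x)=\sum_{k\ge0}\pi_k\Lambda_k,\qquad \sum_{k\ge0}\pi_kM_k\le q+1.\tag{7}$$
*The inequality is an equality if and only if $V=\mathcal S_k$ for some $k$, and in this case $\pi_k=1$.*

From this we obtain our main result. Recall that
$$\kappa_d=\frac{d!}{2\,\Gamma(1+d/2)^2},\qquad\text{so that}\qquad\kappa_1=\frac2\pi,\quad\kappa_2=1,\quad\kappa_3=\frac{16}{3\pi},\quad\kappa_4=3 .$$

**Theorem 4.**
*Let $K$ be uniform on $B$.*

*(i) For every basis and every regular point,*
$$1\le\Lambda(x)\le1+\kappa_d\,q.\tag{8}$$

*(ii) For fixed $d$, the supremum of $\Lambda(x)$ over all bases of at most $q$ functions and all their regular points is $\kappa_dq(1+o(1))$ as $q\to\infty$.*

*(iii) For $d=2$, a regular point has $\Lambda(x)=q+1$ if and only if $q+1=(k+1)^2$ and $V=\mathcal S_k$ for some $k$.*

*(iv) At every point of finite type, regular or not, $\Lambda(x)\le\Lambda_q$. Equality holds for $\phi_j(z)=|z|^{2j}$, $H_0=I$ and $x=0$.*

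Since $\Lambda_q$ grows like $q^d/\Gamma(1+d/2)^2$, regularity cannot be dropped from (8). For the full polynomial basis of degree $2k$ we have $q+1=\binom{2k+d}{d}$, and so $\Lambda_k/q\to2^{1-d}\kappa_d$. For large $q$, the most expensive bases thus cost $2^{d-1}$ times as much per function as the polynomials.

For other kernels we determine the order of the largest cost. Let $\nu^*(q)$ be the supremum of $\nu(x)$ over all bases of at most $q$ functions and all their regular points. The symbol $\asymp$ denotes bounds in both directions, with positive constants depending only on $d$ and $K$.

**Theorem 5.**
*Let $K$ satisfy (A1), and let $q\ge1$.*

*(i) If $K$ has compact support, then $\nu^*(q)\asymp q$.*

*(ii) If $K$ is the standard normal density, then $\nu^*(q)\asymp q^{d/(d+1)}$. The full polynomial bases have $\nu(x)\asymp q^{1/2}$.*

The order in (ii) is reached by sums of univariate polynomials in many directions. For $d\ge2$ the polynomial basis therefore does not even indicate the right exponent.

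## 5 Example

Consider first the linear basis together with one further function $\phi$. Assume that $A=H_0^{1/2}\nabla^2\phi(x)H_0^{1/2}\neq0$. Then $x$ is regular, and $V$ is spanned by $1,u_1,\dots,u_d$ and $Q(u)=u^TAu$. Under the uniform distribution on $B$,
$$EQ=\frac{\operatorname{tr}A}{d+2},\qquad EQ^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}(A^2)}{(d+2)(d+4)}.$$
The linear terms are odd and do not contribute to (6). Hence
$$\Lambda(x)=1+\frac{(EQ)^2}{\operatorname{Var}Q}=1+\frac{(d+4)(\operatorname{tr}A)^2}{2\{(d+2)\operatorname{tr}(A^2)-(\operatorname{tr}A)^2\}}.$$
In the plane this takes every value between $1$, for a symmetric saddle, and $4$, for a round peak.

Table 1 lists some planar bases. The trigonometric functions are taken from the example in Einbeck (2003), and lines c) and e) hold wherever these functions do not vanish.

| | Basis | $q$ | $\Lambda(x)$ |
|---|---|---|---|
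| a) | $z_1,\ z_2$ | $2$ | $1$ |
| b) | real and imaginary parts of $(z_1+iz_2)^r$, $1\le r\le k$ | $2k$ | $1$ |
| c) | $z_1,\ z_2,\ \cos16z_1$ | $3$ | $2$ |
| d) | $z_1,\ z_2,\ z_1^2+z_2^2$ | $3$ | $4$ |
| e) | $z_1,\ z_2,\ \cos16z_1,\ \sin12z_2$ | $4$ | $4$ |
| f) | all monomials of degrees $1,\dots,2k$ | $2k^2+3k$ | $(k+1)^2$ |
| g) | $\mathcal F=\mathcal S_k$ | $k^2+2k$ | $(k+1)^2$ |

Table 1: Exact variance factors for $d=2$, the uniform kernel and $H_0=I$.

Replacing the linear basis by the two trigonometric functions is free at almost every point, by Theorem 2. Keeping the linear functions as a safeguard, as in e), multiplies the variance by four. Lines d) and g) attain the bound (8).

## 6 Discussion

On the line, the only least space at a regular point is the space of polynomials of degree at most $q$, so the number of basis functions determines the variance. In higher dimensions it does not. For the uniform kernel, the average cost per function can be zero or arbitrarily close to $\kappa_d$, and condition (4) decides whether anything has to be paid.

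The basis is nonrandom and is held fixed as $n\to\infty$. Statements about large $q$ refer to the resulting variance constant. We have not treated boundary points, points which are not of finite type, or bandwidth matrices whose shape degenerates. We also leave open the sharp constants in Theorem 5, in particular for the Epanechnikov kernel, and the exact maximum of $\Lambda$ for given $q$ and $d\ge2$ outside the cases of Theorem 4 (iii).

## Appendix

### A Regularity conditions

**(A1)** $K$ is a bounded probability density which is bounded away from zero near the origin. It has compact support or is the standard normal density.

**(A2)** The support of $f$ is compact and contains $x$ in its interior. On this support $f$, $\sigma^2$ and $m$ are bounded. At $x$, both $f$ and $\sigma^2$ are continuous and positive.

**(A3)** $H=h^2H_0$ with a fixed symmetric positive definite matrix $H_0$, where $h\to0$ and $nh^d\to\infty$.

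**(A4)** The functions $1,\phi_1,\dots,\phi_q$ are linearly independent and infinitely differentiable on an open set containing the support of $f$.

Smoothness and linear independence are understood whenever we speak of a basis.

### B Proofs

After a linear change of coordinates we may take $H_0=I$. The letter $C$ denotes positive constants.

#### B.1 Proof of Theorem 1

*Variance and bias.* Choose a basis $\psi_0=1,\psi_1,\dots,\psi_q$ of $\mathcal F$ with $\psi_j\in\mathcal F_{r_j}(x)$, such that the Taylor terms $g_j$ of degree $r_j$ form a basis of $V$. Here $r_0=0$ and $r_j\ge1$ for $j\ge1$. Put
$$\gamma_j(u)=h^{-r_j}\psi_j(x+hu),\qquad U_i=(X_i-x)/h,$$
and collect the $\gamma_j$ and $g_j$ in vectors $\gamma$ and $\mathbf g$. Since $\gamma(0)=e_1$, the estimator is the intercept in the weighted regression of $Y_i$ on $\gamma(U_i)$.

We have $\gamma_j\to g_j$ pointwise, and $|\gamma_j(u)|\le C|u|^{r_j}$ whenever $x+hu$ lies in the support of $f$. Therefore
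$$\frac1{nh^d}\sum_iK(U_i)\gamma(U_i)\gamma(U_i)^T\ \xrightarrow{P}\ f(x)G,\qquad G=\int K\mathbf g\mathbf g^T,$$
$$\frac1{nh^d}\sum_iK^2(U_i)\sigma^2(X_i)\gamma(U_i)\gamma(U_i)^T\ \xrightarrow{P}\ f(x)\sigma^2(x)\int K^2\mathbf g\mathbf g^T .$$
Indeed, the means converge by dominated convergence, and the variances are $O(1/(nh^d))$. The matrix $G$ is positive definite, so the fit is unique with probability tending to one. As $p=e_1^TG^{-1}\mathbf g$, the covariance formula of weighted least squares gives (2).

The fit reproduces $\psi$, and $m(x)=\psi(x)$. So the bias is the fit applied to $m-\psi$. The function $h^{-r}(m-\psi)(x+hu)$ tends to $R(u)$ and is bounded by $C|u|^r$ on the support. The same argument now gives (3).

*Closure under differentiation.* Let $x$ be regular and $r\ge1$, and let $g\in V_r$ be the Taylor term of $\psi\in\mathcal F_r(x)$. For $y$ near $x$, the space $\mathcal F_r(y)$ is the kernel of a smooth matrix of constant rank. Hence there is a smooth family $\psi_y\in\mathcal F_r(y)$ with $\psi_x=\psi$. Put $\chi=-\partial\psi_y/\partial y_i|_{y=x}$, which belongs to $\mathcal F$. Differentiating the identities $(\partial^\alpha\psi_y)(y)=0$ gives
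$$\partial^\alpha\chi(x)=\partial^\alpha\partial_i\psi(x),\qquad|\alpha|<r.$$
Thus $\chi\in\mathcal F_{r-1}(x)$, and its Taylor term of degree $r-1$ is $\partial_ig$. ∎

#### B.2 Proof of Theorem 2

*An orthogonal decomposition.* We work in $L^2(K)$, with norm $\|\cdot\|$. Let $\mathcal O_r$ be the space of polynomials of degree at most $r$ which are orthogonal to all polynomials of degree less than $r$. For $g\in\mathcal P_r$, let $Jg$ be the unique element of $\mathcal O_r$ whose part of degree $r$ is $g$.

Put $\mathcal E=u^T\nabla$. For the beta kernels and for the normal kernel, respectively, define
$$\mathcal Lg=K^{-1}\operatorname{div}\{K(I-uu^T)\nabla g\}=\Delta g-\mathcal E(\mathcal E+d+2a)g,$$
$$\mathcal Lg=K^{-1}\operatorname{div}(K\nabla g)=\Delta g-\mathcal Eg$$
(compare Dunkl & Xu, 2014). Integration by parts shows that $\mathcal L$ is symmetric on polynomials. It does not raise degrees, so it preserves $\mathcal O_r$. Let $\lambda_r=r(r+d+2a)$ in the first case and $\lambda_r=r$ in the second. Then $(\mathcal L+\lambda_r)Jg$ lies in $\mathcal O_r$ and has degree less than $r$, so it vanishes. The homogeneous parts $g^{[s]}$ of $Jg$ therefore satisfy
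$$g^{[r]}=g,\qquad(\lambda_r-\lambda_s)\,g^{[s]}=-\Delta g^{[s+2]}\quad(s<r).\tag{9}$$
Thus $Jg$ is a linear combination of $g,\Delta g,\Delta^2g,\dots$. By Theorem 1, $JV_r\subset V$. Counting dimensions, we see that $V$ is the orthogonal sum of the spaces $JV_r$.

Evaluation at zero vanishes on $\mathcal O_r$ for odd $r$. On $\mathcal O_{2j}$ it is represented by some $\rho_j\in\mathcal O_{2j}$. This polynomial is invariant under the orthogonal group, so it is a multiple of $J|u|^{2j}$. It is nonzero, since $J|u|^{2j}$ does not vanish at zero by (9). Put $w_j=\|\rho_j\|^2=\rho_j(0)$. Let $p_j$ be the orthogonal projection of $\rho_j$ onto $JV_{2j}$, and define
$$c_j=\|p_j\|^2/w_j\in[0,1].$$
Then $p=\sum_jp_j$, and $\rho_0=w_0=c_0=1$. Averaging over the orthogonal group, denoted by a bar, acts on $\mathcal O_{2j}$ as the orthogonal projection onto the line through $\rho_j$. Hence
$$\|p\|^2=\sum_jw_jc_j,\qquad\bar p=\sum_jc_j\rho_j.\tag{10}$$

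*The lower bound.* For the uniform kernel $K^2=\nu_0K$, so that $\nu(x)=\nu_0\|p\|^2\ge\nu_0(1+w_1c_1)$.

For the other kernels, $p^2\ge2p-1$ and (10) give
$$\nu(x)\ge\nu_0+2\sum_{j\ge1}c_j\int\rho_jK^2.$$
Write $t=|u|^2$ and $K(u)=k(t)$. As a function of $t$, $\rho_j$ is a Jacobi or Laguerre polynomial which is positive at zero. Rodrigues' formula reads
$$\rho_j\,t^{d/2-1}k(t)=C\,\frac{d^j}{dt^j}\big\{t^{d/2-1+j}s(t)^jk(t)\big\},$$
with $s(t)=1-t$ on $(0,1)$ for the beta kernels, and $s(t)=1$ on $(0,\infty)$ for the normal kernel. After $j$ integrations by parts, $\int\rho_jK^2$ is a positive multiple of
$$\int(-1)^jk^{(j)}(t)\,t^{d/2-1+j}s(t)^jk(t)\,dt.$$
Here $k(t)$ is proportional to $e^{-t/2}$, or to $(1-t)^a$ with an integer $a\ge1$. So the integral is nonnegative, and it is positive for $j=1$.

In all cases, then, $\nu(x)\ge\nu_0$, and equality forces $c_1=0$.

*The case of equality.* We have $c_1=0$ if and only if $(Jg)(0)=0$ for all $g\in V_2$. By (9) this means that $V_2$ consists of harmonic polynomials. Equivalently, the functional $\psi\mapsto\Delta\psi(x)$ on $\mathcal F$ vanishes on the kernel of $\psi\mapsto\nabla\psi(x)$, which is (4).

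Conversely, let $V_2$ be harmonic and $g\in V_r$, $r\ge2$. All derivatives of $g$ of order $r-2$ belong to $V_2$. So all derivatives of that order of $\Delta g\in\mathcal P_{r-2}$ vanish, and $\Delta g=0$. Consequently $Jg=g$ and $(Jg)(0)=0$. Thus $c_j=0$ for all $j\ge1$, which gives $p=1$ and $\nu(x)=\nu_0$.

For (5), choose $\psi\in\mathcal F$ with the same value and gradient at $x$ as $m$. By (4), $\Delta\psi(x)=b^T\nabla m(x)$. Now apply (3) with $p=1$ and $R(u)=\frac12u^T\nabla^2(m-\psi)(x)u$. ∎

#### B.3 Proof of Theorem 3

Let $S$ be the unit sphere. We write $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ for the inner product and norm under its uniform probability measure, and we identify $\mathcal P_r$ with its restriction to $S$.

*Transfer to the sphere.* For $g\in\mathcal O_r$, the polynomial $\mathcal Eg-rg$ has degree less than $r$. With $dS$ denoting surface measure, the divergence theorem gives
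$$\int_Sg^2\,dS=\int_B\operatorname{div}(ug^2)\,du=(d+2r)\int_Bg^2\,du .$$
All terms of $g$ have the parity of $r$, so $g|_S\in\mathcal P_r$. Restriction is therefore a multiple of an isometry from $\mathcal O_r$ onto $\mathcal P_r\subset L^2(S)$.

Let $W_r$ be the image of $JV_r$, and let $\Pi_r$ be the orthogonal projection of $L^2(S)$ onto $W_r$. Since $\rho_j$ restricts to a nonzero constant,
$$c_j=\|\Pi_{2j}1\|_S^2.\tag{11}$$

*The orthogonal complements form an ideal.* We claim that there are constants $\beta_r\ne0$ with
$$\langle v,Jg\rangle_S=\beta_r\,v(\partial)g,\qquad v,g\in\mathcal P_r.\tag{12}$$
It suffices to take $g(u)=(\xi^Tu)^r$ with $\xi\in S$, because these powers span $\mathcal P_r$. By (9), $Jg=G_r(t)$, where $t=\xi^Tu$ and the polynomial $G_r$ does not depend on $\xi$. The average of $v$ over the orthogonal maps fixing $\xi$ has on $S$ the form
$$v(\xi)\,t^r+(1-t^2)s(t),$$
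where $s$ is a polynomial of degree at most $r-2$, and $s=0$ if $d=1$.

For $d\ge2$, the density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$ when $u$ is uniform on $S$, and to $(1-t^2)^{(d-1)/2}$ when $u$ is uniform on $B$. So the second term contributes a multiple of $\int_Bs(\xi^Tu)Jg(u)\,du=0$. The first term contributes a fixed multiple of $r!\,v(\xi)=v(\partial)g$. This proves (12). The constant is nonzero because the restrictions of the polynomials $Jg$ fill $\mathcal P_r$.

Let $I_r$ be the orthogonal complement of $W_r$ in $\mathcal P_r$. By (12),
$$I_r=\{v\in\mathcal P_r:\ v(\partial)g=0\text{ for all }g\in V_r\}.$$
Since $V$ is closed under differentiation, it follows that
$$\mathcal P_l\cdot I_r\subset I_{r+l}.\tag{13}$$
In particular, multiplication by $|u|^2$ shows that $I_{2j}\subset I_{2j+2}$ as spaces of functions on $S$. By (11), $c_j$ is the squared distance from $1$ to $I_{2j}$. Hence
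$$1=c_0\ge c_1\ge c_2\ge\cdots.$$

*The dimension inequality.* Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, and $D_l$ its dimension. We use two standard facts (Dunkl & Xu, 2014). First, $\mathcal P_r$ is the orthogonal sum of the $\mathcal H_l$ with $l\le r$ and $r-l$ even. Second, an orthonormal basis $y_1,\dots,y_{D_l}$ of $\mathcal H_l$ satisfies $\sum_iy_i^2=D_l$ on $S$.

Fix such a pair $(r,l)$ with $D_l>0$. Each $y_i-\Pi_ry_i$ lies in $I_r$. Multiplying by $y_i$, summing and using (13), we obtain
$$1-\frac1{D_l}\sum_iy_i\,\Pi_ry_i\ \in\ I_{r+l}.$$
Now (11) and the Cauchy–Schwarz inequality, applied at each point of $S$, yield
$$c_{(r+l)/2}\ \le\ \Big\|\frac1{D_l}\sum_iy_i\,\Pi_ry_i\Big\|_S^2\ \le\ \frac1{D_l}\sum_i\|\Pi_ry_i\|_S^2.\tag{14}$$
Multiply by $D_l$ and sum over $l$. The right side becomes the trace of $\Pi_r$, which is $\dim V_r$. Then sum over $r$. A given value $j=(r+l)/2$ occurs exactly once for each $l=0,\dots,j$. Therefore
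$$\sum_{j\ge0}N_jc_j\le q+1,\qquad N_j=\sum_{l\le j}D_l=\dim\mathcal P_j+\dim\mathcal P_{j-1},\tag{15}$$
where $\mathcal P_{-1}=\{0\}$. Note that $\sum_{j\le k}N_j=M_k$.

*The mixture.* For the polynomials of degree at most $2k$, we have $c_j=1$ for $j\le k$ and $c_j=0$ otherwise. Thus $p^{(k)}=\sum_{j\le k}\rho_j$, and its variance factor is $\sum_{j\le k}w_j$.

Müntz's distance formula (Borwein & Erdélyi, 1995) gives, for distinct positive exponents $r_i$,
$$\min_{(b_i)}\ d\int_0^1\Big(1+\sum_ib_it^{r_i}\Big)^2t^{d-1}\,dt=\prod_i\Big(\frac{r_i}{r_i+d}\Big)^2.\tag{16}$$
Averaging over the orthogonal group preserves $g(0)$ and does not increase $\|g\|$. So for the polynomial space the maximum in (6) is attained by a radial polynomial, and (16) with $r_i=2i$ shows that $\sum_{j\le k}w_j=\Lambda_k$.

Put $\pi_k=c_k-c_{k+1}$. Summation by parts in (10) and (15) gives $\bar p=\sum_k\pi_kp^{(k)}$ and (7).

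*The case of equality.* The space $\mathcal S_k$ is the direct sum of the spaces $|u|^{2i}\mathcal H_l$ with $i+l\le k$, so its dimension is $M_k$. It contains $|u|^{2j}$ for $j\le k$ and has no element of degree above $2k$. Hence it has $\pi_k=1$ and gives equality in (7).

Conversely, suppose that equality holds. Then the two ends of (14) agree for all pairs $(r,l)$. Let $k$ be the largest index with $c_k>0$. Taking $r=2k$ and $l>0$, we see that $W_{2k}$ contains only constants. Since $c_k>0$, it follows that $c_k=1$, and so $c_j=1$ for all $j\le k$. Equality in (14) now says that $W_r$ is the sum of those $\mathcal H_l\subset\mathcal P_r$ with $r+l\le2k$. The same is true of the spaces $W_r$ belonging to $\mathcal S_k$. As $W_r$ determines $V_r$, we conclude that $V=\mathcal S_k$. ∎

#### B.4 Proof of Theorem 4

(i) The lower bound is contained in Theorem 2. For $j\ge1$ we have
$$w_j=\Lambda_j-\Lambda_{j-1}=\frac{d\,(2j+d/2)\,\Gamma(j+d/2)^2}{2\,j!^2\,\Gamma(1+d/2)^2},\qquad N_j=\frac{(2j+d-1)\,\Gamma(j+d-1)}{j!\,(d-1)!},$$
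so that
$$\frac{w_j}{\kappa_dN_j}=\frac{2j+d/2}{2j+d-1}\cdot\frac{\Gamma(j+d/2)^2}{\Gamma(j+1)\Gamma(j+d-1)}.$$
For $d\ge2$ both factors are at most one, the second by the logarithmic convexity of $\Gamma$.

For $d=1$ the product equals $s_j=(j+\frac14)\Gamma(j+\frac12)^2/j!^2$, which tends to one. This sequence is increasing, because
$$\frac{s_{j+1}}{s_j}=\frac{(j+\frac54)(j+\frac12)^2}{(j+\frac14)(j+1)^2}$$
and the numerator exceeds the denominator by $1/16$.

Thus $w_j\le\kappa_dN_j$ in every dimension. By (10) and (15),
$$\Lambda(x)=1+\sum_{j\ge1}w_jc_j\le1+\kappa_d\sum_{j\ge1}N_jc_j\le1+\kappa_dq.$$

(ii) Take $\mathcal F=\mathcal S_k$ with $M_k\le q+1<M_{k+1}$. Its variance factor is $\Lambda_k\sim k^d/\Gamma(1+d/2)^2$, while $q\sim2k^d/d!$. Together with (i) this proves the claim.

(iii) For $d=2$ we have $\Lambda_k=M_k=(k+1)^2$. So the assertion is the case of equality in Theorem 3.

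(iv) The radial average of $g\in V$ has the form $g(0)+\sum_ib_i|u|^{r_i}$, with at most $q$ distinct positive even exponents. By (6) and (16),
$$\Lambda(x)\le\prod_i(1+d/r_i)^2\le\Lambda_q.$$
For the stated basis, $V$ is spanned by $1,|u|^2,\dots,|u|^{2q}$, and (16) gives equality. ∎

#### B.5 Proof of Theorem 5

*Compact support.* Let $B'\subset B''$ be balls centred at zero such that $K\ge k_0>0$ on $B'$ and $K=0$ outside $B''$. Since $V$ is invariant under dilations, the ball $B$ in (6) may be replaced by either of them. By (1),
$$g(0)^2\le\nu(x)\int_{B''}g^2\quad(g\in V),\qquad \nu(x)\le\|K\|_\infty\int p^2K=\|K\|_\infty\max_{0\ne g\in V}\frac{g(0)^2}{\int g^2K}.$$
Hence
$$\frac{\Lambda(x)}{|B''|}\le\nu(x)\le\frac{\|K\|_\infty\,\Lambda(x)}{k_0|B'|},$$
and (i) follows from Theorem 4.

*The normal kernel: preliminaries.* Here (9) gives $J=e^{-\Delta/2}$. Integration by parts then shows that $\rho_jK=(-\Delta/2)^jK/j!$. The Fourier transform of this function at $\omega$ is $e^{-s}s^j/j!$, where $s=|\omega|^2/2$. Fourier inversion gives
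$$w_j=\binom{j+d/2-1}{j}\asymp(1+j)^{d/2-1}.$$
Since $\int\bar p^2K^2\le\nu(x)\le K(0)\|p\|^2$, formula (10) and Plancherel's theorem yield
$$(2\pi)^{-d}\int\Big(\sum_jc_j\,\frac{e^{-s}s^j}{j!}\Big)^2d\omega\ \le\ \nu(x)\ \le\ K(0)\sum_jw_jc_j.\tag{17}$$
By Markov's inequality for the Poisson distribution,
$$\sum_{j\le k}e^{-s}s^j/j!\ge\tfrac12\qquad\text{for }|\omega|^2\le k.\tag{18}$$
The polynomial basis of degree $2k$ or $2k+1$ has $c_j=1_{\{j\le k\}}$. For this basis, (17) and (18) give $\nu(x)\asymp(1+k)^{d/2}\asymp q^{1/2}$.

Identify $\mathcal P_r$ with the symmetric tensors of order $r$, so that $(\xi^Tu)^r$ corresponds to $\xi^{\otimes r}$. The Hermite identity
$$\int J(\xi^Tu)^r\,J(\eta^Tu)^r\,K(u)\,du=r!\,(\xi^T\eta)^r$$
shows that $J$ is a multiple of an isometry for the Euclidean tensor norm $|\cdot|$. For independent $\xi,\eta$ uniform on $S$, put
$$\theta_r=E|\xi^T\eta|^r=\frac{\Gamma(d/2)\,\Gamma((r+1)/2)}{\sqrt\pi\,\Gamma((r+d)/2)}\asymp(1+r)^{-(d-1)/2}.$$
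The tensor $T=E\,\xi^{\otimes2j}$ corresponds to a multiple of $|u|^{2j}$, and $|T|^2=\theta_{2j}$. Therefore
$$c_j=\theta_{2j}^{-1}\max\{\langle T,v\rangle^2:\ v\in V_{2j},\ |v|\le1\}.\tag{19}$$

*Upper bound.* Let $1\le r\le j$, and regard tensors of order $2j$ as $d^r\times d^{2j-r}$ matrices. The columns of $v\in V_{2j}$ are multiples of derivatives of order $2j-r$, so they belong to $V_r$. Thus $v$ has rank at most $\dim V_r$, and
$$\langle T,v\rangle^2\le\|T\|_{\rm op}^2\,|v|^2\dim V_r.$$
Moreover $T=A_rA_{2j-r}^*$, where $A_r\varphi=E\{\varphi(\xi)\xi^{\otimes r}\}$ for $\varphi\in L^2(S)$. The operator $A_r^*A_r$ has kernel $(\xi^T\eta)^r$, so Schur's test gives $\|A_r\|_{\rm op}^2\le\theta_r$. By (19),
$$c_j\le\frac{\theta_r\,\theta_{2j-r}}{\theta_{2j}}\,\dim V_r.$$
Since $\sum_{r\ge1}\dim V_r=q$, some integer $r\in[j/2,j]$ has $\dim V_r\le2q/j$. Hence $c_j\le Cq\,j^{-(d+1)/2}$. Splitting the sum in (17) at $j_0=q^{2/(d+1)}$, we obtain
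$$\nu(x)\le C\sum_{0\le j\le j_0}(1+j)^{d/2-1}+Cq\sum_{j>j_0}j^{-3/2}\le Cq^{d/(d+1)}.$$

*Lower bound.* For $k\ge1$ put $L=\lceil1/\theta_{2k}\rceil$, and draw $\xi_1,\dots,\xi_L$ independently and uniformly from $S$. Let $\mathcal F$ be spanned by the functions $(\xi_i^Tz)^r$ with $i\le L$ and $0\le r\le2k$. This space is invariant under translations and dilations, so every point is regular and $V=\mathcal F$. Besides the constant it needs at most $2kL\le Ck^{(d+1)/2}$ basis functions.

For $j\le k$, the tensor $v=\sum_i\xi_i^{\otimes2j}$ belongs to $V_{2j}$ and satisfies
$$\langle T,v\rangle=L\theta_{2j},\qquad E|v|^2\le L+L^2\theta_{2j}\le2L^2\theta_{2j}.$$
By (19) and Jensen's inequality, $Ec_j\ge\frac12$. A second application of Jensen's inequality, together with (17) and (18), gives $E\nu(x)\ge k^{d/2}/C$. Some fixed choice of the directions therefore attains this bound.

For large $q$, take the largest $k$ with $2kL\le q$. Then $k\asymp q^{2/(d+1)}$, and so $\nu^*(q)\ge q^{d/(d+1)}/C$. The finitely many remaining values of $q$ are covered by $\nu^*(q)\ge\nu_0$. ∎
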